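\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_{KL}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Large Deviations of the Kullback-Leibler Divergence Estimator and Efficiency of Tests Based on Bias Reduced and Cross-Validated Kernel Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large deviations of the Kullback-Leibler divergence (KLD) between a kernel density estimator and the sampled density, for kernels that may take negative values. When $h\to0$ and $nh^d\to\infty$, the upper tail is exponential, with a rate function that depends on the kernel alone. The associated goodness-of-fit test is Bahadur optimal if and only if the kernel is nonnegative. When the bandwidth is chosen by least-squares cross-validation, the tail is $\exp\{-(\beta+o(1))\sqrt n\log n\}$ with an explicit constant $\beta$, and the efficiency is zero. The $L_1$ error of the cross-validated density estimator obeys the same law. We also prove strong consistency at every density, uniformly in the bandwidth, and give a modified test which is optimal whatever the sign of the kernel.
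\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent observations from an unknown density $f$ on $\R^d$, and that a density $g$ is proposed as a model. The divergence $\D(f,g)=\int f\log(f/g)$ has a special place in testing this model. Bahadur \cite{Bah} and Raghavachari \cite{Rag} showed that no test has a $p$-value which decreases faster than $\exp\{-n\D(f,g)+o(n)\}$. It is natural to insert an estimator of $f$ in the divergence and to ask whether the resulting test attains this bound.

For histograms the question is well understood. Hoeffding \cite{Hoe} proved the optimality of the likelihood ratio test on a fixed partition. Tusn\'ady \cite{Tus}, Quine and Robinson \cite{QR} and Barron \cite{Bar} let the number of cells grow. Beirlant et al.\ \cite{BDGV} and Harremo\"es and Vajda \cite{HV} compared other divergences on partitions. For kernel estimators with a nonnegative kernel and a nonrandom bandwidth, Devroye \cite{Dev} proved that the $L_1$ error has exponentially small tails, and Louani \cite{Lou} found the exponent. Zhu et al.\ \cite{Zhu} obtained optimal type II error exponents for tests based on kernel mean embeddings.

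Work on the entropy and the KLD of a density estimator has been largely about consistency and rates. Gy\"orfi and van der Meulen \cite{GvM} gave entropy estimators which are consistent without smoothness assumptions. Bouzebda and Elhattab \cite{BE} used the method of Einmahl and Mason \cite{EM} to make the convergence of kernel entropy estimators uniform in the bandwidth. Ngom, Djibril Moussa and Nkurunziza \cite{NDN} proposed to estimate the KLD with two refinements. The first is the bias reduced estimator of Xie and Wu \cite{XW}, whose kernel $\varphi$ takes negative values. The second is the cross-validation bandwidth of Rudemo \cite{Rud} and Bowman \cite{Bow}, which Stone \cite{Sto} proved to be asymptotically optimal for the squared error. The tests in \cite{NDN} are written for grouped data. Here the test statistic is their integral estimator itself. We know of no earlier large deviation theorem for it, or for a cross-validated bandwidth.

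Our main purpose is to compute what each refinement does to the test. For nonrandom bandwidths we prove that the estimator exceeds $x$ under the model with probability $\exp\{-nI(x)+o(n)\}$. The function $I$ solves a variational problem over periodic functions, which describe oscillations of the sample at the scale of the bandwidth. We show that
\[
\sup_{x>0}\frac{I(x)}{x}=\frac{1}{\int\varphi_+}.
\]
The test is therefore optimal against every alternative if $\varphi\ge0$, and against none otherwise. We find $I$ in closed form for two classes of kernels. For the univariate Gaussian kernel used in \cite{NDN} we have the variational formula and explicit bounds, but no closed form.

Cross-validation has a much larger effect. A tight cluster of about $\sqrt n$ observations is enough to make the selected bandwidth collapse, and we prove that no other cause of failure is more probable on the logarithmic scale. The $p$-value is then $\exp\{-(\beta+o(1))\sqrt n\log n\}$, with the same $\beta$ for all bounded alternatives at finite divergence from the model. Two earlier observations are close to this. Silverman \cite[Section 3.4.3]{Sil} noted that cross-validation selects $h=0$ when discretized data have too many ties. Chatterjee and Harel \cite{CH} showed that an excess of edges in a random geometric graph is produced by a single clique.

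Section 2 recalls the estimators and lists the conditions. Section 3 proves strong consistency with no assumption on $f$. Section 4 studies the rate function, and Section 5 proves the large deviation theorem. Cross-validation is treated in Section 6. Section 7 gives the efficiencies and an optimal modification of the test, and Section 8 concludes.

\section{A review of the kernel Kullback-Leibler divergence estimator}

Let $P_n$ be the empirical measure and put $\varphi_h(x)=h^{-d}\varphi(x/h)$. The kernel density estimator is
\[
\hat f_{n,h}(x)=\frac1n\sum_{i=1}^n\varphi_h(x-X_i).
\]
The bias reduced estimator corresponds to $d=1$ and $\varphi=K-\frac{\mu_2}{2}K''$, where $K$ is a centered density with variance $\mu_2$. The KLD estimator of \cite{NDN} is
\begin{equation}\label{est}
\hD_{n,h}=\hD_{n,h}(g)=\int_{\{\hat f_{n,h}>\varepsilon_n\}}\hat f_{n,h}\log\frac{\hat f_{n,h}}{g}.
\end{equation}
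Throughout, $(\varepsilon_n)$ is any nonrandom sequence with $0\le\varepsilon_n\to0$. We use the following conditions.

\medskip\noindent
(H.1) $\varphi$ is even and Lipschitz, $\int\varphi=1$, and $|\varphi(u)|+|\nabla\varphi(u)|=O(|u|^{-s})$ almost everywhere, for every $s>0$.

\noindent
(H.2) $g=e^{-V}$ is a positive bounded density with moments of all orders, and for some $C$ and $q\ge1$,
\[
|V(x+u)-V(x)|\le C(|u|+|u|^q)(1+|V(x)|),\qquad x,u\in\R^d.
\]
(H.3) $0<a_n\le b_n\to0$ and $na_n^d\to\infty$.
\medskip

Normal, logistic and Laplace densities satisfy (H.2), as do finite normal mixtures. Two constants of the kernel will appear:
\[
A=\int\varphi_+,\qquad \sigma=\sup_\xi|\mathcal F\varphi(\xi)|,\qquad\text{where }\mathcal F\varphi(\xi)=\int e^{i\xi\cdot u}\varphi(u)\,du .
\]
Both are at least 1, and $A=1$ if and only if $\varphi\ge0$.

Let $F$ and $G$ be the measures with densities $f$ and $g$. For $t>0$ and $N\ge1$ put $\psi(t)=t\log t$ and $\psi_N(t)=t\log(t\wedge N)$. These functions, and $t\log_+(t/N)$, are set to zero for $t\le0$. Then $\psi\ge-1/e$, and since $|\psi_N'(t)|\le1+\log N+t^{-1/2}$ for $t>0$,
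\begin{equation}\label{mod}
\psi(t)=\psi_N(t)+t\log_+(t/N),\qquad
|\psi_N(t)-\psi_N(t')|\le(1+\log N)|t-t'|+2|t-t'|^{1/2}.
\end{equation}
With $r_{n,h}=\hat f_{n,h}/g$, the estimator reads
\begin{equation}\label{est2}
\hD_{n,h}=\int\psi(r_{n,h})\,\ind\{r_{n,h}>\varepsilon_n/g\}\,dG .
\end{equation}

We recall two standard inequalities. McDiarmid's inequality \cite{McD} states that $\PP(|Z-\EE Z|\ge t)\le2\exp\{-2t^2/(nc^2)\}$ whenever changing one observation changes $Z$ by at most $c$. The entropy inequality states that $\int pU\le\D(p,g)+\log\int e^U\,dG$ for every density $p$ and every $U\ge0$. By (H.2) and the Cauchy-Schwarz inequality $\int g^{1/2}<\infty$, so the choice $U=|V|/2$ gives
\begin{equation}\label{ent}
\int p|V|\le2\D(p,g)+C.
\end{equation}
The letter $C$ denotes constants which do not depend on $n$, $h$ or the sample.

\section{Strong consistency of the Kullback-Leibler divergence estimator at every density}

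\begin{thm}\label{T1}
Assume (H.1)--(H.3) and let $f$ be any density. With probability 1, both $\inf_{a_n\le h\le b_n}\hD_{n,h}$ and $\sup_{a_n\le h\le b_n}\hD_{n,h}$ converge to $\D(f,g)\in[0,\infty]$.
\end{thm}

The consistency statement of \cite{NDN} assumes that $f$ is bounded, Lipschitz and four times differentiable, and that $na_n/\log n\to\infty$. We do not use it. We compare all the kernel estimators with one fine histogram, by means of two lemmas.

Choose $\ell_n$ such that $1/\ell_n$ is an integer, $\delta_n:=\sqrt d\,\ell_n/a_n\to0$ and $n\ell_n^d\to\infty$. Divide $\R^d$ into the cells $Q$ of the grid of side $\ell_n$, and set
\[
v_n=\frac{P_n(Q)}{G(Q)}\ \text{ on }Q,\qquad
L_n=\int\psi(v_n)\,dG=\sum_QP_n(Q)\log\frac{P_n(Q)}{G(Q)} .
\]
The first lemma is the method of types, in a form which allows infinitely many cells.

\begin{lem}\label{types}
For every $\alpha\in(0,1)$, $\EE_g\exp(\alpha nL_n)=\exp(o(n))$.
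\end{lem}

\begin{pf}
Put $N_Q=nP_n(Q)$, $\lambda_Q=nG(Q)$ and $\epsilon=1-\alpha$. Each value of the vector $(N_Q)$ has probability at most $e^{-nL_n}$, and
\[
nL_n=\sum_Q\big[N_Q\log(N_Q/\lambda_Q)-N_Q+\lambda_Q\big].
\]
The bracket equals $\sup_s[sN_Q-\lambda_Q(e^s-1)]$. Hence it is nonnegative and at least $N_Q\log(1+1/\lambda_Q)-1$. We use the first bound when $N_Q=0$ and the second otherwise. Summing over all count vectors,
\[
\EE_ge^{\alpha nL_n}\le\prod_Q\Big(1+\frac{e}{(1+1/\lambda_Q)^\epsilon-1}\Big)\le\exp\Big(C\sum_Q\lambda_Q^\epsilon\Big).
\]
By concavity within each unit cube $S$, we have $\sum_Q\lambda_Q^\epsilon\le n(n\ell_n^d)^{\epsilon-1}\sum_SG(S)^\epsilon$. The last series converges because $g$ has all moments. \qed
\end{pf}

\begin{lem}\label{smooth}
There are constants $A_n\to A$ such that for large $n$, every sample, every $h\in[a_n,b_n]$ and every $N\ge1$,
\begin{align}
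\|\hat f_{n,h}-\varphi_h*(gv_n)\|_1&\le C\delta_n,\label{bin}\\
\int r_{n,h}\log_+\frac{r_{n,h}}{N}\,dG&\le A_n\int v_n\log_+\frac{A_nv_n}{N}\,dG+Cb_n(1+L_n).\label{tail}
\end{align}
\end{lem}

\begin{pf}
The density $p=gv_n$ is obtained by spreading each observation over its cell, which moves it by at most $\delta_nh$. This gives (\ref{bin}) with $C=\|\nabla\varphi\|_1$.

Let $\varphi_n^*(u)=\sup_{|w|\le\delta_n}\varphi_+(u+w)$ and $A_n=\int\varphi_n^*$, so that $A_n\to A$. For the same reason $\hat f_{n,h}(x)\le\int\varphi_n^*(u)p(x-hu)\,du$. The function $t\log_+(t/N)$ is convex and nondecreasing. By Jensen's inequality for the density $\varphi_n^*/A_n$, the left side of (\ref{tail}) is at most
\[
\iint\varphi_n^*(u)p(y)\log_+\frac{A_np(y)}{Ng(y+hu)}\,dy\,du
\le A_n\int p\log_+\frac{A_nv_n}{N}+\iint\varphi_n^*(u)p(y)|V(y+hu)-V(y)|\,dy\,du .
\]
The last term is at most $Cb_n(1+L_n)$ by (H.2) and (\ref{ent}). \qed
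\end{pf}

\noindent\textit{Proof of Theorem \ref{T1}.}
Let $v=f/g$ and $J_n=\sum_Q|P_n(Q)-F(Q)|=\int|v_n-\EE v_n|\,dG$. For every finite union $S$ of unit cubes, $\EE J_n\le(|S|/n\ell_n^d)^{1/2}+2F(S^c)$. Thus $\EE J_n\to0$, and by McDiarmid's inequality $\PP(J_n\ge\eta)$ is exponentially small for each $\eta>0$. Also $\EE v_n\to v$ in $L_1(G)$, because $\EE v_n$ is the conditional expectation of $v$ on a partition whose mesh tends to zero. So $v_n\to v$ in $L_1(G)$ almost surely. By (\ref{bin}),
\begin{equation}\label{L1}
\sup_{a_n\le h\le b_n}\|\hat f_{n,h}-f\|_1\le\|\varphi\|_1J_n+o(1),
\end{equation}
where the $o(1)$ is nonrandom.

Fix a realization with $J_n\to0$ and any sequence $h_n\in[a_n,b_n]$, and write $r_n=r_{n,h_n}$. By (\ref{L1}), $r_n\to v$ in $L_1(G)$. Since $\varepsilon_n/g\to0$ pointwise, the integrand of (\ref{est2}) tends to $\psi(v)$ in $G$-measure. Fatou's lemma gives $\liminf\hD_{n,h_n}\ge\D(f,g)$.

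It remains to treat the upper limit when $\D(f,g)<\infty$. Put $\Lambda_n=\sum_i\log v(X_i)$. Then
\[
\PP_f(\alpha nL_n-\Lambda_n\ge n\eta)\le e^{-n\eta}\,\EE_fe^{\alpha nL_n-\Lambda_n}\le e^{-n\eta}\,\EE_ge^{\alpha nL_n}.
\]
Lemma \ref{types}, the Borel-Cantelli lemma and the strong law for $\Lambda_n/n$ yield
\begin{equation}\label{Ln}
\limsup_nL_n\le\D(f,g)\quad\text{a.s.}
\end{equation}
By the lemmas of Fatou and Scheff\'e, $\psi(v_n)\to\psi(v)$ in $L_1(G)$. In particular $\psi(v_n)$ is uniformly integrable. For $N\ge2A$ and large $n$, (\ref{tail}) gives
\[
\int_{\{r_n>N^2\}}\psi(r_n)\,dG\le2\int r_n\log_+\frac{r_n}{N}\,dG\le2A_n\int_{\{v_n>N/A_n\}}\psi(v_n)\,dG+o(1).
\]
Hence $\psi(r_n)$ is uniformly integrable as well, and $\hD_{n,h_n}\to\D(f,g)$. The exceptional null set does not depend on $(h_n)$, so the theorem follows. \qed

\section{An entropy inequality for kernels with negative values}

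Let $\mathcal V$ be the set of bounded measurable functions $v\ge0$ which are periodic with respect to $T\mathbb Z^d$ for some $T>0$. Write $\av{\cdot}$ for the mean over a period, and define
\begin{equation}\label{Gamma}
\Gamma(c)=\sup\big\{\av{\psi(\varphi*v)}:\ v\in\mathcal V,\ \av v=1,\ \av{\psi(v)}\le c\big\},\qquad c\ge0.
\end{equation}
This is the largest divergence that the kernel can produce from a periodic perturbation of divergence at most $c$.

\begin{thm}\label{T2}
Assume (H.1), and let $C_A=\max\{A,\,2(A-1)/\log A\}$, with $C_1=2$. Then $\Gamma$ is a concave increasing bijection of $[0,\infty)$, and
\begin{equation}\label{bounds}
Ac\ \le\ \Gamma(c)\ \le\ \min\big\{Ac+A\log A+1/e,\ \ \sigma^2C_Ac\big\}.
\end{equation}
Moreover $\Gamma(c)=Ac$ for all $c$ if $\varphi\ge0$, or if $\sigma=1$ and $A\ge5$.
\end{thm}

Two lemmas are needed. The first replaces the data processing inequality. Its proof uses the truncation device of real interpolation between $L_1$ and $L_2$.

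\begin{lem}\label{ineq}
If $v\in\mathcal V$ and $\av v=1$, then $\av{\psi(\varphi*v)}\le\sigma^2C_A\av{\psi(v)}$.
\end{lem}

\begin{pf}
For $m\ge1$ let $H_m$ be the continuously differentiable function which equals $(t-1)^2/2$ on $[0,m]$ and is affine on each side of this interval. Since $H_m(t)\le(t-1)^2/2$ and $-1\le H_m'\le m-1$,
\[
H_m(t+z)\le\tfrac12(t-1)^2+(m-1)z_++z_- .
\]
Take $t=\varphi*(v\wedge Am)$ and $z=\varphi*w$, where $w=(v-Am)_+$. Parseval's identity gives $\av{(t-1)^2}\le\sigma^2\av{(v\wedge Am-1)^2}$. Also $\av{z_+}\le A\av w$ and $\av{z_-}\le(A-1)\av w$. Therefore
\begin{equation}\label{huber}
\av{H_m(\varphi*v)}\le\frac{\sigma^2}{2}\av{(v\wedge Am-1)^2}+(Am-1)\av w\le\sigma^2\av{H_{Am}(v)} .
\end{equation}

Next, for all real $t$,
\begin{equation}\label{mix}
\psi(t)-t+1\le H_1(t)+\int_1^\infty H_m(t)\,\frac{dm}{m^2}.
\end{equation}
For $t\ge1$ this is an equality, since both sides have second derivative $1/t$ and vanish at 1 together with their first derivatives. For $0\le t\le1$ the right side is $(1-t)^2$, and we use $\log t\le t-1$. For $t<0$ the right side is $1-2t\ge1-t$.

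By (\ref{huber}) and (\ref{mix}), $\av{\psi(\varphi*v)}\le\sigma^2\av{\Xi(v)}$ with $\Xi=H_A+\int_1^\infty H_{Am}\,m^{-2}dm$. Here $\Xi(1)=\Xi'(1)=0$, $\Xi''=2$ on $(0,A)$, and $\Xi''(t)=A/t$ for $t>A$. As $C_A\ge\max(2,A)$, we have $\Xi''(t)\le C_A/t$ on $(0,1)$ and on $(A,\infty)$. On $[1,A]$ the concavity of the logarithm gives $\Xi'(t)=2(t-1)\le C_A\log t$. Integrating, $\Xi(t)\le C_A(\psi(t)-t+1)$ for all $t\ge0$, which proves the lemma. \qed
\end{pf}

Let $\mathcal C$ be the closure in $\R^3$ of the set of triples $(\av v,\av{\psi(v)},\av{\psi(\varphi*v)})$, $v\in\mathcal V$.

\begin{lem}\label{cubes}
Let $v$ be any measurable function with $0\le v\le M$. The averages of $v$, $\psi(v)$ and $\psi(\varphi*v)$ over a cube of side $T$ form a triple within distance $\omega_M(T)$ of $\mathcal C$, where $\omega_M(T)\to0$ as $T\to\infty$. The set $\mathcal C$ is convex.
\end{lem}

\begin{pf}
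Let $v'$ be the periodic extension of the restriction of $v$ to the cube. The average of $|\varphi*v-\varphi*v'|$ over the cube is at most $(Md/T)\int|u||\varphi(u)|\,du$. Both convolutions are bounded by $AM$, so the first claim follows from (\ref{mod}).

Given $v_1,v_2\in\mathcal V$, apply this to the function equal to $v_1$ on $\{x_1<0\}$ and to $v_2$ elsewhere, on $[-T/2,T/2]^d$ with $T\to\infty$. The midpoint of their triples lies in $\mathcal C$. As $\mathcal C$ is closed, it is convex. \qed
\end{pf}

\noindent\textit{Proof of Theorem \ref{T2}.}
The function $\psi_+$ is convex and nondecreasing, and $\varphi*v\le\varphi_+*v$. By Jensen's inequality,
\[
\av{\psi(\varphi*v)}\le\av{\psi_+(Av)}\le A\av{\psi(v)}+A\log A+1/e
\]
when $\av v=1$. With Lemma \ref{ineq}, this proves the upper bound in (\ref{bounds}).

Every point $(1,c,y)\in\mathcal C$ is a limit of triples with $\av v=1$ exactly. Indeed, we may divide $v$ by its mean $\mu$, using $\psi(t/\mu)=(\psi(t)-t_+\log\mu)/\mu$ and $\av{(\varphi*v)_+}\le A\mu$. Hence the concave function
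\[
\bar\Gamma(c)=\sup\{y:(1,c',y)\in\mathcal C,\ c'\le c\}
\]
satisfies $\Gamma(c)\le\bar\Gamma(c)\le\Gamma(c'')$ for all $c''>c$. It is finite, so it is continuous on $(0,\infty)$ and equals $\Gamma$ there. By Lemma \ref{ineq}, both functions vanish at 0 and are continuous at 0. Thus $\Gamma=\bar\Gamma$.

For the lower bound, let $\rho$ be a bounded density with compact support and put $v_T=T^d\sum_{j\in\mathbb Z^d}\rho(\cdot-Tj)$. Then $\av{v_T}=1$ and $\av{\psi(v_T)}=d\log T+O(1)$ as $T\to\infty$. Also $\varphi*v_T=T^dy_T$, where $y_T\to\varphi*\rho$ pointwise. For $\delta>0$,
\[
\av{\psi(\varphi*v_T)}\ge\log(T^d\delta)\int_{[-T/2,T/2]^d}y_T\ind\{y_T>\delta\}-1/e .
\]
By concavity, $\Gamma(c)/c$ is nonincreasing. Fatou's lemma and $\delta\to0$ show that its limit at infinity is at least $\int(\varphi*\rho)_+$. This tends to $A$ when the support of $\rho$ shrinks to a point. So $\Gamma(c)\ge Ac$ for all $c$, and $\Gamma$ is an increasing bijection.

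If $\varphi\ge0$, Jensen's inequality gives $\Gamma(c)\le c$. If $A\ge5$, then $A\log A\ge2(A-1)$, so that $C_A=A$. \qed

\begin{rmk}
The identity $\Gamma(c)=Ac$ does not hold for all kernels. In dimension one, the functions $v=1+\epsilon\cos(\xi x)$ show that $\Gamma'(0)\ge\sigma^2$. A kernel made of narrow bumps of masses $-\frac12,2,-\frac12$ at $-1,0,1$ has $A=2$ and $\sigma$ close to 3.
\end{rmk}

\section{Large deviations of the Kullback-Leibler divergence estimator}

Let $I=\Gamma^{-1}$. This convex function depends only on the kernel.

\begin{thm}\label{T3}
Assume (H.1)--(H.3). For every $x>0$ and every nonrandom sequence $h_n\in[a_n,b_n]$,
\[
\lim_{n\to\infty}\frac1n\log\PP_g\big(\hD_{n,h_n}\ge x\big)
=\lim_{n\to\infty}\frac1n\log\PP_g\Big(\sup_{a_n\le h\le b_n}\hD_{n,h}\ge x\Big)=-I(x).
\]
\end{thm}

The upper bound rests on a deterministic lemma. We split the histogram into a bounded part, which may oscillate, and a concentrated part of small mass. Such splittings are familiar from the study of weak limits in analysis \cite{DM}. We shall use twice the estimate
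\begin{equation}\label{comm}
\|\varphi_h*(gw)-g\,(\varphi_h*w)\|_1\le\|w\|_\infty\int|\varphi(u)|\,\|g(\cdot-hu)-g\|_1\,du=o(1)\|w\|_\infty\qquad(h\to0).
\end{equation}

\begin{lem}\label{det}
Let $c>0$. For every sequence of samples with $L_n\le c$ and every sequence $h_n\in[a_n,b_n]$, we have $\limsup\hD_{n,h_n}\le\Gamma(c)$.
\end{lem}

\begin{pf}
We work along a subsequence which attains the upper limit, and pass to further subsequences freely. Write $r_n=r_{n,h_n}$ and fix $\eta\in(0,1)$. The threshold can increase (\ref{est2}) by at most $\int\sup_{t\le\varepsilon_n/g}\psi(t)_-\,dG$, which tends to zero. So it suffices to bound $\int\psi(r_n)\,dG$.

\emph{Step 1: choice of a level.} Let $M_j=\exp(2^j)$. Then $\sum_{j\ge1}\ind\{t>M_j\}\log M_j\le2\log_+t$, while $\int\psi_+(v_n)\,dG\le c+1$. Hence one of the first $\lceil2(c+1)/\eta\rceil$ levels $M=M_j$ satisfies
\[
\pi_n\log M\le\eta,\qquad\text{where }\pi_n=\int_{\{v_n>M\}}v_n\,dG .
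\]
We may suppose that $M$ does not depend on $n$. Put $w_n=v_n\ind\{v_n\le M\}$, $s_n=\varphi_{h_n}*w_n$ and $N=2AM$, so that $|s_n|\le N$. We may also suppose that
\[
\pi_n\to\pi,\qquad\int\psi(w_n)\,dG\to c_1,\qquad\int_{\{v_n>M\}}\psi(v_n)\,dG\to c_2,\qquad\int\psi(s_n)\,dG\to y .
\]
Then $\pi\le\eta$, $c_2\ge0$ and $c_1+c_2\le c$.

\emph{Step 2: the concentrated part.} By (\ref{bin}) and (\ref{comm}), $\int|r_n-s_n|\,dG\le\|\varphi\|_1\pi_n+o(1)$. Since $\pi_n\log M\le\eta$, (\ref{mod}) gives $\limsup\int\psi_N(r_n)\,dG\le y+C\sqrt\eta$, where $C$ depends only on $\varphi$. By (\ref{tail}), $\limsup\int r_n\log_+(r_n/N)\,dG\le Ac_2$. Thus
\begin{equation}\label{two}
\limsup\int\psi(r_n)\,dG\le y+Ac_2+C\sqrt\eta .
\end{equation}

\emph{Step 3: the bounded part.} Fix $T$. At each point $x$, replace $w_n$, $\psi(w_n)$ and $\psi(s_n)$ by their averages over the cube of side $Th_n$ centered at $x$. These functions are uniformly bounded and translation is continuous in $L_1$, so their $G$-integrals change by $o(1)$. By Lemma \ref{cubes}, applied to $w_n(h_n\,\cdot)$, each triple of averages is within $\omega_M(T)$ of the convex set $\mathcal C$. So is the $G$-integral of these triples. Letting $n\to\infty$ and then $T\to\infty$, we obtain $(1-\pi,c_1,y)\in\mathcal C$.

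The constant function 2 has the triple $(2,2\log2,2\log2)$. Mixing the two triples with weights $1/(1+\pi)$ and $\pi/(1+\pi)$ gives a point of $\mathcal C$ with first coordinate 1. Its second coordinate is nonnegative, and $\Gamma=\bar\Gamma$. Hence $y\le(1+\eta)\Gamma(c_1+2\eta)$.

All slopes of $\Gamma$ are at least $A$, by Theorem \ref{T2}. Therefore $y+Ac_2\le(1+\eta)\Gamma(c+2\eta)$. Insert this in (\ref{two}) and let $\eta\to0$. \qed
\end{pf}

\noindent\textit{Proof of Theorem \ref{T3}.}
Let $0<c<I(x)$. By Lemma \ref{det}, for large $n$ the event $\sup_h\hD_{n,h}\ge x$ implies $L_n>c$. By Lemma \ref{types} this has probability at most $e^{-nc+o(n)}$, which proves the upper bound.

Now let $c>I(x)$. Choose $v\in\mathcal V$ with $\av v=1$, $\av{\psi(v)}<c$ and $\av{\psi(\varphi*v)}>x$. For every bounded periodic $w$ and integrable $p$ we have $\int w(\cdot/h_n)\,p\to\av w\int p$. Hence the densities
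\begin{equation}\label{tilt}
f_n=Z_n^{-1}\,g\,v(\cdot/h_n)
\end{equation}
have normalizing constants $Z_n\to1$. Draw the sample from $f_n$. Since $f_n\le Cg$,
\[
\EE\|\hat f_{n,h_n}-\varphi_{h_n}*f_n\|_1\le C(nh_n^d)^{-1/2}\int\big((\varphi^2)_{h_n}*g\big)^{1/2}\to0 .
\]
Here the integral is bounded, by the Cauchy-Schwarz inequality, because the moment of order $d+1$ of $(\varphi^2)_{h_n}*g$ is bounded. With (\ref{comm}), this shows that $\int|r_{n,h_n}-s_n|\,dG\to0$ in probability, where $s_n=(\varphi*v)(\cdot/h_n)$.

Take $N\ge1\vee\|\varphi*v\|_\infty$. The function $\psi(t\wedge N)$ is bounded, uniformly continuous and not larger than $\psi(t)$. Hence
\[
\hD_{n,h_n}\ge\int\psi(r_{n,h_n}\wedge N)\,dG-\psi(N)\,G(g<\varepsilon_n)=\av{\psi(\varphi*v)}+o_P(1).
\]
By Chebyshev's inequality, $n^{-1}\sum_i\log(f_n/g)(X_i)\to\av{\psi(v)}$ in probability. So with probability tending to 1 under $f_n$, we have $\hD_{n,h_n}\ge x$ and the likelihood ratio is at most $e^{nc}$. It follows that $\PP_g(\hD_{n,h_n}\ge x)\ge e^{-nc}/2$ for large $n$. \qed

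\section{Large deviations under cross-validation bandwidth selection}

Put $R=\int\varphi^2$, $W=2\varphi-\varphi*\varphi$ and $W_n=\frac{2n}{n-1}\varphi-\varphi*\varphi$. Let $\hat f_{n,h,-i}$ be the estimator computed without $X_i$. The criterion used in \cite{NDN} is
\begin{equation}\label{MCV}
MCV(h)=\int\hat f_{n,h}^2-\frac2n\sum_{i=1}^n\hat f_{n,h,-i}(X_i)=\frac{1}{nh^d}\Big(R-\frac{S(h)}{n}\Big),\qquad
S(h)=\sum_{i\ne j}W_n\Big(\frac{X_i-X_j}{h}\Big).
\end{equation}
We add one condition, whose first half is that of Stone \cite{Sto}.

\medskip\noindent
(H.4) $2\varphi(0)>R$, and $\mathcal F\varphi$ is not identically 1 in any neighbourhood of 0.
\medskip

Almost surely $MCV(h)\to+\infty$ as $h\to0$, and $h^dMCV(h)\to R-2\varphi(0)<0$ as $h\to\infty$. So the minimum over $h>0$ is attained. Let $\hat h$ be any measurable minimizer. Define
\begin{equation}\label{beta}
\kappa=\sup_\nu\iint W(x-y)\,\nu(dx)\,\nu(dy),\qquad\beta=\frac12\sqrt{R/\kappa},
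\end{equation}
where $\nu$ ranges over probability measures. We have $\kappa\ge W(0)=2\varphi(0)-R>0$, with $\kappa=W(0)$ when $W$ is largest at 0. This is the case if $0\le\mathcal F\varphi\le2$.

\begin{thm}\label{T4}
Assume (H.1), (H.2) and (H.4). Let $f$ be a bounded density which is bounded away from zero on some ball. Then each of the probabilities
\[
\PP_g\big(\hD_{n,\hat h}\ge x\big)\ \ (x>0),\qquad
\PP_f\big(\|\hat f_{n,\hat h}-f\|_1\ge x\big)\ \ (0<x<2),\qquad
\PP_f\big(n\hat h^d\le x\big)\ \ (x>0)
\]
is equal to
\[
\exp\big\{-(\beta+o(1))\sqrt n\,\log n\big\}.
\]
Moreover $\hD_{n,\hat h}\to\D(f,g)$ almost surely under every bounded density $f$.
\end{thm}

The proof requires three lemmas, in which $f$ is any bounded density. An event is called negligible if its probability is $O(e^{-cn})$ for some $c>0$.

We first record a bound on sums over pairs. By (H.1), $|W_n(u)|+|u||\nabla W_n(u)|\le\bar W(u):=C(1+|u|)^{-d-1}$. Take a grid of side $\ell$ and two groups of observations, with vectors of cell counts $N'$ and $N''$. Summing over $i$ in the first group and $j$ in the second, Young's inequality on $\mathbb Z^d$ gives
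\begin{equation}\label{young}
\sum_{i,j}\bar W\Big(\frac{X_i-X_j}{h}\Big)\le C\Big(1\vee\frac h\ell\Big)^d\min\big\{\|N'\|_2\|N''\|_2,\ \|N'\|_1\|N''\|_\infty\big\}.
\end{equation}

\begin{lem}\label{large}
For all $b,\eta>0$, outside a negligible event, $\hat h\le b$ and $MCV(\hat h)\le-\|f\|_2^2+\eta$.
\end{lem}

\begin{pf}
Let $B(h)=\|\varphi_h*f-f\|_2^2=\|f\|_2^2-h^{-d}\,\EE W((X_1-X_2)/h)$. This function is continuous, with $B(0+)=0$ and $B(\infty)=\|f\|_2^2$. It is positive by (H.4), because $\mathcal Ff$ does not vanish near 0. So $m=\eta\wedge\inf_{h\ge b}B(h)$ is positive, and there is $h'<b$ with $B(h')<m/2$.

On $[h',\infty)$, both $MCV(h)$ and $B(h)-\|f\|_2^2$ are Lipschitz and $O(h^{-d})$, with nonrandom constants. Their difference has mean $O(1/n)$, and one observation changes it by $O(1/n)$. McDiarmid's inequality on a finite set of bandwidths shows that the difference is at most $m/4$ in absolute value on $[h',\infty)$, outside a negligible event. Comparison with $MCV(h')$ gives both claims. \qed
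\end{pf}

\begin{lem}\label{upper}
For every $\lambda>0$, $\PP_f(n\hat h^d\le\lambda)\le\exp\{-(\beta+o(1))\sqrt n\log n\}$.
\end{lem}

\begin{pf}
Fix $a>0$ with $\kappa a^2<R$, a small $\eta\in(0,1/2)$ and a large integer $M$. Put $\ell=(\lambda/n)^{1/d}$. Since $\int W_n\to1$, we have $\EE S(h)=n^2h^d(\|f\|_2^2+o(1))$ uniformly in $h\le\ell$. By (\ref{MCV}) and Lemma \ref{large}, outside a negligible event, $\hat h\le\ell$ implies
\begin{equation}\label{excess}
\sup_{h\le\ell}\big(S(h)-\EE S(h)\big)\ge n(R-2\lambda\eta).
\end{equation}

Let $N_Q$ be the counts on the grid of side $\ell$, and let $\tau=n^{1/2-\eta}$. Call an observation light, medium or heavy according as the count of its cell lies in $[1,M]$, $(M,\tau]$ or $(\tau,\infty)$. Set
\[
Y=\sum_QN_Q\ind\{N_Q>\tau\},\qquad Z=\sum_QN_Q(N_Q\wedge\tau)\ind\{N_Q>M\}.
\]

\emph{Step 1: heavy and medium observations.} Let $\Lambda=\lambda\|f\|_\infty$. Then $\PP(N_Q=j)\le nF(Q)\Lambda^{j-1}/j!$ for $j\ge1$. Multinomial counts are negatively associated \cite{JP}. So the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the expectations. For nondecreasing $\chi$ with $\chi(0)=0$, it follows that
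\[
\EE\exp\sum_Q\chi(N_Q)\le\exp\Big\{\frac n\Lambda\sum_{j\ge1}(e^{\chi(j)}-1)\frac{\Lambda^j}{j!}\Big\}.
\]
First take $\chi(j)=j\log(\tau/(2e\Lambda))\ind\{j>\tau\}$. The terms with $j>\tau$ are at most $2^{-j}$, so the right side tends to 1. By Markov's inequality,
\begin{equation}\label{Y}
\PP(Y>a\sqrt n)\le\exp\{-a(\tfrac12-\eta+o(1))\sqrt n\log n\}.
\end{equation}
Next take $\chi(j)=j(j\wedge\tau)\tau^{-1}\ind\{j>M\}$, for which $e^{\chi(j)}-1\le j^2e^j/\tau$. Put $\epsilon_M=\Lambda^{-1}\sum_{j>M}j^2(e\Lambda)^j/j!$, which tends to zero as $M\to\infty$. We obtain
\begin{equation}\label{Z}
\PP(Z>2\epsilon_Mn)\le\exp(-\epsilon_Mn^{1/2+\eta}).
\end{equation}

\emph{Step 2: light observations.} Let $S^0(h)$ be the part of $S(h)$ which comes from pairs of light observations. We claim that, outside a negligible event,
\begin{equation}\label{light}
\sup_{h\le\ell}|S^0(h)-\EE S^0(h)|\le\eta n .
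\end{equation}
Moving one observation adds or removes at most $2M+2$ light observations. By (\ref{young}) it changes $S^0(h)$ by at most $CM^2$. Also by (\ref{young}), $S^0$ is Lipschitz in $\log h$ with constant $CMn$. So McDiarmid's inequality on a finite net proves the claim on $[\delta\ell,\ell]$, for any fixed $\delta\in(0,1)$.

For $h\le\delta\ell$, $|S^0(h)|$ is bounded by the sum of $\bar W((X_i-X_j)/(\delta\ell))$ over light pairs $i\ne j$. This single variable has the same bounded differences, and its mean is at most $C\Lambda\delta^dn$. Taking $\delta$ small proves (\ref{light}).

\emph{Step 3: the remaining pairs.} Apply the definition of $\kappa$ to the empirical measure of the heavy observations. Since $W_n(0)>0$ and $\|W_n-W\|_\infty=O(1/n)$, the heavy pairs contribute at most $(\kappa+O(1/n))Y^2$ to $S(h)$. By (\ref{young}), the heavy-medium pairs contribute at most $CY\sqrt Z$ and the heavy-light pairs at most $CMY$. The medium-medium and medium-light pairs contribute at most $CZ$, because $MN_Q\le N_Q^2$ in a medium cell. In the same way,
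\[
|\EE S(h)-\EE S^0(h)|\le C\,\EE\sum_QN_Q^2\ind\{N_Q>M\}\le C\epsilon_Mn .
\]
These constants do not depend on $M$. So if $Y\le a\sqrt n$, $Z\le2\epsilon_Mn$ and (\ref{light}) holds, then
\[
\sup_{h\le\ell}\big(S(h)-\EE S(h)\big)\le n\big(\kappa a^2+\eta+Ca\sqrt{\epsilon_M}+C\epsilon_M+o(1)\big).
\]
For small $\eta$ and large $M$ this contradicts (\ref{excess}). Hence $\PP(\hat h\le\ell)$ is at most the sum of (\ref{Y}), (\ref{Z}) and an exponentially small term. The first bound dominates. Let $\eta\to0$ and $a\uparrow\sqrt{R/\kappa}$. \qed
\end{pf}

\begin{lem}\label{lower}
If $f$ is bounded away from zero on a ball, then $\PP_f\big(n\hat h^d\le(\log n)^{-1/2}\big)\ge\exp\{-(\beta+o(1))\sqrt n\log n\}$.
\end{lem}

\begin{pf}
We may center the ball at 0. Fix $a$ with $\kappa a^2>R$. Since $W$ is bounded and continuous, there is a bounded density $\nu$ with compact support such that $\kappa'=\iint W(x-y)\nu(x)\nu(y)\,dx\,dy$ satisfies $\kappa'a^2>R$. Define $h_0$ and $h_1$ by $nh_0^d=(\log n)^{-1}$ and $nh_1^d=(\log n)^{-1/2}$. Draw the sample from the mixture
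\[
f_n=\Big(1-\frac a{\sqrt n}\Big)f+\frac a{\sqrt n}\,h_0^{-d}\nu(\cdot/h_0).
\]

The second component produces $(a+o_P(1))\sqrt n$ observations. By the law of large numbers for $U$-statistics, their pairs contribute $n(\kappa'a^2+o_P(1))$ to $S(h_0)$. The other pairs have expected absolute contribution at most $Cn^2h_0^d=o(n)$. By (\ref{MCV}),
\[
MCV(h_0)=-(\kappa'a^2-R+o_P(1))\log n .
\]
On the grid of side $h_1$ we have $\EE\sum_QN_Q^2\le n+2n^2\|f\|_\infty h_1^d+2a^2n=O(n)$. By (\ref{young}),
\[
\inf_{h\ge h_1}MCV(h)\ge-\frac{C}{n^2h_1^d}\sum_QN_Q^2=-O_P(\sqrt{\log n}).
\]
Thus $\hat h<h_1$ with probability tending to 1 under $f_n$.

Outside the support of $\nu(\cdot/h_0)$ we have $f_n\le f$. On this support $f_n/f\le C\sqrt n\log n$, and it contains $(a+o_P(1))\sqrt n$ observations. So the log-likelihood ratio is at most $(a/2+o_P(1))\sqrt n\log n$. Changing the measure gives $\PP_f(\hat h<h_1)\ge\exp\{-(a/2+o(1))\sqrt n\log n\}$. Let $a\downarrow\sqrt{R/\kappa}$. \qed
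\end{pf}

\noindent\textit{Proof of Theorem \ref{T4}.}
Lemmas \ref{upper} and \ref{lower} give the third probability. Now apply Lemmas \ref{large} and \ref{upper} with $b=1/j$ and $\lambda=j$, and let $j=j(n)$ tend to infinity slowly enough. We obtain sequences satisfying (H.3) such that
\begin{equation}\label{range}
\PP_f\big(\hat h\notin[a_n,b_n]\big)\le\exp\{-(\beta+o(1))\sqrt n\log n\}.
\end{equation}
This bound is summable, so the last assertion follows from Theorem \ref{T1}. The upper bound for the second probability follows from (\ref{range}) and (\ref{L1}). That for the first follows from (\ref{range}) with $f=g$ and Theorem \ref{T3}, since $I(x)>0$.

For the lower bounds, suppose that $nh^d\le(\log n)^{-1/2}$. Given $\eta\in(0,1/4)$, choose $s$ with $\int_{|u|>s}|\varphi|\le\eta$. Let $E$ be the union of the balls of radius $sh$ around the observations. Then $\int_E\hat f_{n,h}\ge1-\eta$, while $|E|$, $F(E)$ and $G(E)$ are $O((\log n)^{-1/2})$. Since $\hat f_{n,h}$ and $f$ both integrate to 1, we get $\|\hat f_{n,h}-f\|_1\ge2(1-\eta)-o(1)$.

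For large $n$, the integral of $\hat f_{n,h}$ over $E\cap\{\hat f_{n,h}>\varepsilon_n\}$ is at least $1/2$. Jensen's inequality on this set gives
\[
\hD_{n,h}\ge\frac12\log\frac1{2G(E)}-\frac1e\to\infty .
\]
Both estimates hold for every sample, so Lemma \ref{lower} completes the proof. \qed

\section{Applications to the Bahadur efficiency of tests}

\subsection{Efficiency of the goodness-of-fit test}

Consider a parametric model $\{g_\theta=e^{-V_\theta}:\theta\in\Theta\}$ under the following condition.

\medskip\noindent
(H.5) $\Theta$ is a compact subset of a Euclidean space and each $g_\theta$ satisfies (H.2). For some $\theta_0\in\Theta$ and $c>0$, the function $U=1+|V_{\theta_0}|$ satisfies $|V_\theta-V_{\theta'}|\le C|\theta-\theta'|U$ and $\sup_\theta\int e^{cU}g_\theta<\infty$.
\medskip

This covers a single density satisfying (H.2), and normal models with parameters in a compact set. Put
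\[
T_n=\min_\theta\hD_{n,h}(g_\theta),\qquad D_f=\inf_\theta\D(f,g_\theta).
\]
The $p$-value $p_n$ is the function $t\mapsto\sup_\theta\PP_{g_\theta}(T_n\ge t)$ evaluated at the observed $T_n$. For any sequence of test statistics, the theorem of Bahadur and Raghavachari \cite{Bah,Rag} states that $\limsup(-n^{-1}\log p_n)\le D_f$ almost surely under $f$. The Bahadur efficiency is the limit of $-(nD_f)^{-1}\log p_n$, and the test is called optimal at $f$ if this limit is 1.

\begin{thm}\label{T5}
Assume (H.1) and (H.5), and let $f$ be a density with $0<D_f<\infty$.

(i) If $h=h_n$ is nonrandom, $h_n\to0$ and $nh_n^d\to\infty$, the efficiency is $I(D_f)/D_f$. This is a nondecreasing function of $D_f$ with values in $[1/(\sigma^2C_A),1/A]$, and it tends to $1/A$ as $D_f\to\infty$. The test is optimal at $f$ if and only if $\varphi\ge0$.

(ii) If the model is a single density, (H.4) holds, $f$ is bounded and $h=\hat h$, then $-\log p_n\sim\beta\sqrt n\log n$ almost surely. The efficiency is zero.
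\end{thm}

\begin{pf}
(i) By (H.2), $\int|\hat f_{n,h}|U^j\le C\int U^j\,dP_n$ for $j=1,2$ and $h\le1$. Put $\bar U_n=\int U\,dP_n$. Then $\theta\mapsto\hD_{n,h}(g_\theta)$ is Lipschitz with constant $C\bar U_n$. The entropy inequality gives $\int fU<\infty$, so $\bar U_n$ is almost surely bounded under $f$. Theorem \ref{T1}, applied on a countable dense subset of $\Theta$, now gives $T_n\to D_f$ almost surely.

We next show that, for $x>0$,
\begin{equation}\label{comp}
\frac1n\log\sup_\theta\PP_{g_\theta}(T_n\ge x)\to-I(x).
\end{equation}
Take a finite $\eta$-net of $\Theta$, and let $\theta'$ be the net point nearest to $\theta$. On $\{\bar U_n\le M\}$ the likelihood ratio of $\theta$ to $\theta'$ is at most $e^{Cn\eta M}$. Hence
\[
\PP_{g_\theta}(T_n\ge x)\le e^{Cn\eta M}\,\PP_{g_{\theta'}}\big(\hD_{n,h}(g_{\theta'})\ge x\big)+e^{-n(cM-C)} .
\]
Theorem \ref{T3} gives the upper bound in (\ref{comp}), on taking $M$ large and then $\eta$ small.

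For the lower bound, sample from (\ref{tilt}) with $g=g_{\theta_0}$. By the proof of Theorem \ref{T3}, the difference $\hat f_{n,h}\ind\{\hat f_{n,h}>\varepsilon_n\}-g\,(s_n)_+$ tends to zero in $L_1$, in probability. Its $L_1$ norm with weight $U^2$ is $O_P(1)$, so its norm with weight $U$ tends to zero by the Cauchy-Schwarz inequality. Thus, uniformly in $\theta$,
\[
\hD_{n,h}(g_\theta)-\hD_{n,h}(g)=\int(s_n)_+(V_\theta-V_{\theta_0})\,dG+o_P(1)=\av{(\varphi*v)_+}\,\D(g,g_\theta)+o_P(1).
\]
The leading term is nonnegative, so $T_n\ge\av{\psi(\varphi*v)}+o_P(1)$. The same change of measure as before proves (\ref{comp}).

Tail probabilities are monotone and $I$ is continuous. So (\ref{comp}) and $T_n\to D_f$ give $-n^{-1}\log p_n\to I(D_f)$. The other statements follow from Theorem \ref{T2}.

(ii) By Theorem \ref{T4}, $T_n$ eventually lies between $D_f/2$ and $2D_f$. The null tail probabilities at both points are $\exp\{-(\beta+o(1))\sqrt n\log n\}$. \qed
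\end{pf}

\subsection{An optimal test based on the bias reduced estimator}

Both losses can be removed. We keep the bandwidth in $[a_n,b_n]$, and we average the estimated log-density over the sample. Let $k$ be the density proportional to $(1+|u|)^{-s}$ for some $s>d$, and define
\[
\bar f_{n,h}=k_h*P_n,\qquad\tilde f_{n,h}=\hat f_{n,h}\vee\tfrac12\bar f_{n,h},\qquad
\tD_{n,h}=\frac1n\sum_{i=1}^n\log\frac{\tilde f_{n,h}(X_i)}{g(X_i)}+1-\int\tilde f_{n,h}.
\]

\begin{thm}\label{T6}
Assume (H.1)--(H.3), and let $h_n^*$ be any data-driven bandwidth with values in $[a_n,b_n]$. If $0<\D(f,g)<\infty$, then $\tD_{n,h_n^*}\to\D(f,g)$ almost surely, and the test of $g$ based on $\tD_{n,h_n^*}$ is optimal at $f$.
\end{thm}

\begin{pf}
Write $h=h_n^*$ and $\tilde r_n=\tilde f_{n,h}/g$. Since $|\nabla\varphi|+|\nabla k|\le Ck$, the function $\log\tilde f_{n,h}$ is Lipschitz with constant $C/h$. Spread each observation over its cell, as in Lemma \ref{smooth}. By (H.2) and (\ref{ent}),
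\begin{equation}\label{var}
\Big|\tD_{n,h}-\int(v_n\log\tilde r_n+1-\tilde r_n)\,dG\Big|\le C\delta_n(1+L_n).
\end{equation}
As $t\log r-r\le\psi(t)-t$ for $t\ge0$ and $r>0$, we get $\tD_{n,h}\le L_n+C\delta_n(1+L_n)$. Lemma \ref{types} then gives $\PP_g(\tD_{n,h}\ge x)\le e^{-nx+o(n)}$, and (\ref{Ln}) gives $\limsup\tD_{n,h}\le\D(f,g)$ almost surely under $f$.

We turn to the lower limit. The proof of (\ref{L1}) also applies to $k$. So $\tilde r_n$ and $v_n$ both tend to $f/g$ in $L_1(G)$ almost surely. For $N>0$ we have $\log\tilde r_n\ge(\log\tilde r_n)\vee(-N)-e^{-N}/\tilde r_n$. Since $\int v_n\,dG=1$, Fatou's lemma gives
\[
\liminf\int v_n\big[(\log\tilde r_n)\vee(-N)\big]\,dG\ge\D(f,g).
\]
Group the cells into equal cubes $S$ of side between $h$ and $2h$. On $S$ we have $\tilde f_{n,h}\ge P_n(S)/(C|S|)$. For large $n$, (H.2) gives $\sup_Sg\le C\inf_Sg^{1/2}$. Hence
\[
\int\frac{v_n}{\tilde r_n}\,dG\le C\sum_S|S|\sup_Sg\le C\int g^{1/2}<\infty .
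\]
Letting $N\to\infty$ and using (\ref{var}), we obtain $\tD_{n,h}\to\D(f,g)$. With the null tail bound, this gives $\liminf(-n^{-1}\log p_n)\ge\D(f,g)$. The theorem of Bahadur and Raghavachari gives the reverse inequality. \qed
\end{pf}

\subsection{The Gaussian kernel}

The simulations of \cite{NDN} use $\varphi(u)=\frac12(3-u^2)K(u)$, where $K$ is the standard normal density. Here $\mathcal F\varphi(\xi)=(1+\xi^2/2)e^{-\xi^2/2}\in(0,1]$. So (H.1) and (H.4) hold, $\sigma=1$, and
\[
A=1+\sqrt3\,K(\sqrt3)-2\int_{\sqrt3}^\infty K\approx1.0709,\qquad R=\frac{27}{32\sqrt\pi},\qquad\kappa=\frac3{\sqrt{2\pi}}-R .
\]
The table summarizes Theorem \ref{T5} for the two kernels.

\begin{center}
\begin{tabular}{lcc}
\hline
Kernel & Efficiency, nonrandom bandwidth & $-\log p_n$, cross-validated bandwidth\\
\hline
$K$ & 1 & $\approx0.370\sqrt n\log n$\\
$K-\frac12K''$ & between $0.483$ and $0.934$ & $\approx0.406\sqrt n\log n$\\
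\hline
\end{tabular}
\end{center}

The loss grows with the dimension. The product of $d$ copies of $\varphi$ has $\sigma=1$ and positive part of mass $(1+\|\varphi\|_1^d)/2$, where $\|\varphi\|_1\approx1.1418$. Its efficiency is therefore at most $2/(1+\|\varphi\|_1^d)$. For $d\ge17$ this mass exceeds 5, and the efficiency equals that value at every alternative with $0<D_f<\infty$.

\section{Conclusion}

The kernel KLD estimator is strongly consistent at every density, but the test built on it is Bahadur optimal only for nonnegative kernels. Bias reduction divides its slope by at least the mass of the positive part of the kernel. Unrestricted cross-validation reduces the speed of its large deviations from $n$ to $\sqrt n\log n$. Restricting the bandwidth and using the statistic $\tD_{n,h}$ restores optimality.

One question remains open. We have proved the sharp inequality $\av{\psi(\varphi*v)}\le A\av{\psi(v)}$ when $A=1$, and when $\sigma=1$ and $A\ge5$. We do not know whether it holds for the univariate bias reduced Gaussian kernel. If it does, the efficiency of that test is $1/A\approx0.934$ at every alternative with $0<D_f<\infty$.

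\end{document}
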